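# Sweep and Detour: Near-Optimal Factored Search for Static, Dependent Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

Robots that search for many objects usually keep one belief per object, although real objects depend on one another. We bound the cost of this simplification for object-oriented POMDPs in which static objects must be identified through shared noisy sensors. Cost is the undiscounted sum of travel, sensing and error penalties.

We give a polynomial-time planner that is told only the marginal distribution of each object. Under every joint prior with these marginals, its expected cost is $O(\log^5 N)$ times the optimum for independent objects, where $N$ bounds the size parameters and the integer costs. If each object is independently redrawn from its marginal with probability $\varepsilon$, and the dependence is otherwise arbitrary, its cost is $O(\varepsilon^{-1}\log^5 N)$ times the optimum for the true prior.

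Conversely, under the randomized Almost-Exponential Time Hypothesis, no polynomial-time planner guarantees the ratio $1/(12\varepsilon)$, even if it is given the joint prior and exact tracking is easy. This holds for $\varepsilon$ down to $2^{-(\log N)^{1-\eta}}$, for any fixed $\eta\in(0,1)$. In this range, representing dependencies improves the worst-case guarantee by at most a polylogarithmic factor.

## Introduction

Objects in human environments are rarely placed independently. Tools lie near other tools, and survivors of a disaster shelter together. A belief that records all such relations has a size exponential in the number of objects, so a planner must decide which relations to keep.

Object-oriented POMDPs (OO-POMDPs) allow a planner to keep none of them [Wandzel *et al.*, 2019]. Wandzel *et al.* [n.d.] report that the resulting planner, OO-POMCP, scales well even when objects are clustered. Their analysis concerns the estimation of Q-values, and it assumes both independent factors and a value function that is a sum over factors. They close by asking how tractability should be balanced against the inclusion of dependencies.

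We answer this question, up to polylogarithmic factors, for undiscounted search among static objects. Our comparison is always with an optimal closed-loop policy for the whole task, with unlimited computation.

We first show that additivity can be achieved by design. Our planner, Sweep-and-Detour, combines sweeps that ignore all real observations with detours that each object requests from its own belief. Its expected cost in state $s$ is at most $v_0+\sum_i v_i(s_i)$, and the mean of this bound is within a polylogarithmic factor of the optimum for independent objects. The mean depends only on marginals, so the bound survives arbitrary dependence.

We then compare with a policy that knows and exploits the dependence. If every object has probability $\varepsilon$ of straying from the joint pattern, our ratio grows by a factor $O(1/\varepsilon)$. Under a complexity hypothesis, and unless $\varepsilon$ is almost polynomially small, every efficient planner loses this factor on some instances.

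## Related Work

Factored beliefs have been analyzed under mixing assumptions, with losses that depend on the error of the factorization [McAllester and Singh, 1999]. Amato and Oliehoek [2015] search with one tree per factor and note that this can diverge. Our objects do not mix, and their joint belief may be far from every product distribution.

Approximation algorithms exist for identifying a hypothesis from an explicit list. Noiseless tests admit a logarithmic ratio, or a polylogarithmic ratio with travel [Gupta *et al.*, 2017a; Navidi *et al.*, 2020]. For noisy tests, Gan *et al.* [2021] obtain a ratio that also grows with the inverse of the smallest nonzero divergence between outcome distributions. For $n$ objects with $\ell$ states each, the list has $\ell^n$ entries. Applied directly, these results give exponential running times and ratios at least linear in $n$. Our bound is polylogarithmic in $n$ and needs no separation condition.

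The closest work on dependence concerns the price of correlations [Agrawal *et al.*, 2012] and universal or prophet set cover [Grandoni *et al.*, 2013; Gupta *et al.*, 2024]. We borrow from it the idea of buying a common solution and serving the remaining demands separately. There, demands are revealed for free. Here, they arise from the planner's own noisy sensing.

Several of our tools are known. We use tree embeddings [Fakcharoenphol *et al.*, 2004], group Steiner rounding [Garg *et al.*, 2000] with a second-moment analysis as in [Rothvoß, 2011], and sample averages [Kleywegt *et al.*, 2002]. Separating pairs of hypotheses follows [Golovin *et al.*, 2010], and replaying a random path of an optimal policy follows [Gupta *et al.*, 2017b]. Inequality (7) is a variant of the Hellinger chain inequalities of [Jayram, 2009; Foster *et al.*, 2021].

## Preliminaries

### Search OO-POMDP

There are $n$ objects. Object $i$ has a hidden state $s_i\in S_i$ that never changes, with $|S_i|\le\ell$. The joint state $s$ is drawn from a prior $\mu$. The robot knows its pose, which lies in a finite metric space $Z$ with integer distances and a given starting point. It has four kinds of action:

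- `MOVE` goes to another pose and costs the distance.
- `LOOK` action $a\in A$ is available at one pose and has a positive integer cost. It returns an observation $o_i\sim O_i(\cdot\mid s_i,a)$ for every object. Given $s$, observations are independent across objects and uses.
- `FIND`$(i,x)$ is available at the poses of a set $F_i(x)\subseteq Z$. It closes object $i$, at an integer penalty $W_i\ge0$ if $s_i\ne x$.
- `QUIT`$(i)$ is available everywhere and closes object $i$ at penalty $W_i$.

An episode ends when all objects are closed. Its cost is the sum of these charges plus one unit for starting. Let $\mathrm{OPT}(\mu)\ge1$ be the infimum of the expected cost over all closed-loop policies.

The integer $N\ge2$ bounds $n$, $\ell$, $|Z|$, $|A|$, the observation alphabet of each object, and every distance, cost and penalty. Polynomial time means polynomial in $N$ and the bit length of the input.

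### Loose priors

The planner receives a factored belief $b=b_1\times\dots\times b_n$, where each $b_i$ has full support.

**Definition.** A prior $\mu$ is *$\varepsilon$-loose* with respect to $b$ if $s\sim\mu$ can be drawn together with a random set $J$ of objects so that:

1. $\Pr(i\in J)\ge\varepsilon$ for every $i$.
2. Given $J$ and the states outside $J$, the states in $J$ are independent with laws $b_i$.

The product $b$ is $1$-loose. For a broader example, take any joint distribution with marginals $b_i$ and redraw each object from $b_i$ independently with probability $\varepsilon$. The result is $\varepsilon$-loose and has the same marginals.

### Trees, coverage and flow

By [Fakcharoenphol *et al.*, 2004], one can sample in polynomial time a tree of depth $O(\log N)$, with edge lengths $O(N)$, whose leaves are the poses. No distance shrinks, and each distance grows by a factor $O(\log N)$ in expectation.

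Root this tree at the starting pose. For each look $a$, attach to its pose $N^4$ leaves whose edge length is the cost of $a$. Call the result $T$, and let $c_v$ be the length of the edge above node $v$, with $c_{\rm root}=0$. Let $D=O(\log N)$, $D\ge1$, bound the depth. Let $C=N^{O(1)}$ be an integer that is at least $N^2$ and at least $\sum_v c_v$. With a single pose, no embedding is needed and $D=1$.

All subtrees below contain the root unless stated otherwise. For a subtree $R$ and node weights $h(v)\in[0,1]$, put
$$\mathrm{cover}(R,h)=1-\prod_{v\in R}(1-h(v)).$$

A *plan* is a vector $z$ with $z_{\rm root}=1$ and $0\le z_v\le z_{{\rm parent}(v)}$. Let $\mathrm{flow}(z,h)$ be the maximum of $\sum_v f_v$ subject to
$$0\le f_v\le h(v)z_v,\qquad \sum_{v\text{ at or below }w}f_v\le z_w\qquad\text{for all }v,w.$$
This quantity is at most 1, and it is concave and nondecreasing in $z$. Taking $f$ proportional to $h$ on $R$ gives
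$$\mathrm{flow}(\mathbf 1_R,h)\ge\min\Big(1,\sum_{v\in R}h(v)\Big)\ge\mathrm{cover}(R,h).\tag{1}$$

To *round* a plan, keep the root. Then keep each child $v$ of a kept node independently with probability $z_v/z_{{\rm parent}(v)}$. Node $v$ is kept with probability $z_v$.

**Lemma 1.** *On a tree of depth at most $D$, the rounded subtree satisfies $\mathbb E\,\mathrm{cover}(R,h)\ge\mathrm{flow}(z,h)/(D+2)$.*

The proof is in Appendix C. We use two kinds of weights for an object $i$. The weight $h_x$ is 1 at the poses of $F_i(x)$ and 0 elsewhere. The weight $h_{xy}$ is 0 except at look leaves, where it is the squared Hellinger distance
$$h_{xy}(a)=1-\sum_o\sqrt{O_i(o\mid x,a)\,O_i(o\mid y,a)}.$$

## Sweep-and-Detour

Extend $T$ to a tree $T^+$ of the same depth. For every non-root node $v$, attach to its parent an extra copy of $v$ and all its descendants, with the same costs and weights. Original nodes are used for sweeps, which serve all objects. Copies are used for detours, which are charged to one object.

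The *local state* $\sigma$ of an object records whether it is open, its belief $p$, and a set of *live* states. Initially $p=b_i$ and all states are live. To *write off* a state is to remove it permanently from the live set, without changing $p$. Initially and after every update, all states with $p(x)\le\delta:=N^{-3}$ are written off.

A state $x$ with $p(x)\ge1/2$ is the *leader*. The live states other than $x$ are its *rivals*. All ties are broken by fixed rules.

Let $\gamma=1/4000$. Given a plan $u$ on $T$, an open object solves a linear program. Its variables are a plan $z$ on $T^+$ that agrees with $u$ on $T$, and numbers $q,q_y\ge0$:
$$V_i(u,\sigma)=\min\ \sum_{v\in T^+\setminus T}c_vz_v+W_i\,q+W_i\sum_y p(y)\,q_y .\tag{2}$$
The constraints depend on the local state.

| Local state | Constraint |
|---|---|
| No leader | $\sum_{x,y}p(x)p(y)\,\mathrm{flow}(z,h_{xy})+q\ge\gamma$ |
| Leader $x$ with rivals | $\mathrm{flow}(z,h_{xy})+q+q_y\ge\gamma$ for every rival $y$ |
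| Leader $x$ without rivals | $\mathrm{flow}(z,h_x)+q\ge\gamma$ |

Taking $q=\gamma$ shows that $V_i\le N$. For a closed object, put $V_i=0$.

The planner runs $H=O(\log^2N)$ rounds, with $H$ specified in Appendix A, and then quits all open objects. Each round has four steps.

1. **Plan the sweep.** Choose $u$ to approximately minimize
$$G(u)=\sum_{v\in T}c_vu_v+\sum_i\mathbb E\,V_i(u,\sigma_i).\tag{3}$$
The expectation is over simulated objects. Each is drawn from $b_i$ and run through the earlier rounds with the stored plans and sweeps. No real observation is used.

2. **Plan the detours.** Each open object solves (2) at its real local state. It is quit if $q\ge\gamma/3$. Otherwise it writes off every rival with $q_y\ge\gamma/3$.

3. **Make $D+2$ independent trips.** For each trip, round $u$ to obtain a sweep. Each open object continues this rounding on its own copy of $T^+\setminus T$ to obtain its detours. The robot traverses the sweep and all detours, performing one look per look leaf. An object that has leader $x$ and no rivals at the start of the round executes `FIND`$(i,x)$ if the sweep or its own detours reach $F_i(x)$.

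4. **Track.** Each open object applies Bayes' rule to its observations from the sweeps and its own detours.

Step 4 discards what an object's sensor reports on the detours of other objects. This keeps the behavior of each object independent of the true states of the others.

## Theoretical Analysis

### Cost of ignoring dependencies

**Theorem 1.** *For every search OO-POMDP and factored belief $b$, Sweep-and-Detour runs in polynomial time. There are nonnegative numbers $v_0$ and $v_i(x)$ such that its expected cost in each joint state $s$ is at most*
$$v_0+\sum_i v_i(s_i).$$
*For every $\varepsilon\in(0,1]$ and every prior $\mu$ that is $\varepsilon$-loose with respect to $b$,*
$$v_0+\sum_i\sum_x b_i(x)v_i(x)\le O(\varepsilon^{-1}\log^5N)\,\mathrm{OPT}(\mu).\tag{4}$$
*With a single pose, $\log^5N$ can be replaced by $\log^3N$.*

The proof is in Appendix A. The planner knows neither $\mu$ nor $\varepsilon$. Averaging the additive bound has two consequences.

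**Corollary.**

*(a) Under every joint prior with marginals $b_i$, the expected cost is $O(\log^5N)\,\mathrm{OPT}(b)$.*

*(b) If $\mu$ is $\varepsilon$-loose with respect to $b$ and its marginals satisfy $\mu_i\le\kappa b_i$, the expected cost under $\mu$ is $O(\kappa\varepsilon^{-1}\log^5N)\,\mathrm{OPT}(\mu)$.*

The main step explains why separate detours are affordable. An optimal policy may choose a look because it suits the current beliefs of many objects at once. Objects that plan separately cannot coordinate in this way. However, suppose the policy visits a node with probability $\alpha$. Given a visit, on average only $O(\log(1/\alpha))$ independent objects have local states that make the visit much more likely. These objects can each pay for the node, and a slightly enlarged sweep serves the others.

With a single pose, all sweeps can be performed in advance and their observations stored. Theorem 1 then says that one blind sweep, followed by work on one object at a time, is within $O(\varepsilon^{-1}\log^3N)$ of optimal for $\varepsilon$-loose priors with marginals $b_i$.

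### Limits of representing dependencies

The *randomized Almost-Exponential Time Hypothesis* states that for no constant $\zeta>0$ can a bounded-error algorithm solve 3SAT on $m$ variables in time $O(2^{m^{1-\zeta}})$. It is the randomized form of the hypothesis in [Manurangsi, 2026].

**Theorem 2.** *Assume this hypothesis. Fix $\eta\in(0,1)$ and a polynomial-time computable integer function $r(N)$ with $2\le r(N)\le2^{(\log_2N)^{1-\eta}}$. Put $\varepsilon=1/r(N)$. No randomized polynomial-time planner, given the joint prior $\mu$, guarantees expected cost at most $\mathrm{OPT}(\mu)/(12\varepsilon)$ for all priors that are $\varepsilon$-loose with respect to their marginals. This holds with one pose, $\ell=4$, and $\mu$ an equal mixture of two product distributions.*

The proof is in Appendix B. In these instances the exact belief remains a mixture of two products, so tracking is easy. The difficulty lies entirely in choosing looks that exploit the dependence.

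### Domains and priors covered

In Multi-Object Search, $S_i$ is a set of locations and a look reports on all objects in the sensor region. Corollary (b) allows any clustering process, provided that each object is independently replaced by an outlier from $b_i$ with probability $\varepsilon$. The factor $\kappa$ measures the error in the planner's marginals.

Rock Sample and Joint Rock Sample fit the model once discounting and the exit reward are replaced by step costs. A rock can be declared bad from anywhere, and good only from its own cell. Driving among pedestrians is not covered, since pedestrians move.

Local dependencies are covered as well. Let
$$\mu(s)\propto\prod_i b_i(s_i)\prod_{\{i,j\}}\psi_{ij}(s_i,s_j)$$
on a graph of maximum degree $\Delta$, with $1\le\psi_{ij}\le e^\beta$. Given the other objects, the law of $s_i$ lies between $e^{-\beta\Delta}b_i$ and $e^{\beta\Delta}b_i$. Choose a uniformly random class of a proper $(\Delta+1)$-coloring. Given the other classes, its members are independent, and each law is a mixture with weight $e^{-\beta\Delta}$ on $b_i$. Corollary (b) therefore applies with $\kappa=e^{\beta\Delta}$ and $\varepsilon=e^{-\beta\Delta}/(\Delta+1)$. For fixed $\beta$ and $\Delta$ the ratio is polylogarithmic, and no inference in the graphical model is needed.

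## Conclusion

For undiscounted search among static objects, a planner with one belief per object is within $O(\varepsilon^{-1}\log^5N)$ of optimal on every prior that is $\varepsilon$-loose with respect to its marginals. Under the hypothesis and in the range of Theorem 2, no efficient planner improves the dependence on $\varepsilon$.

These are worst-case statements with large constants. They do not analyze OO-POMCP itself, and they do not imply that dependencies are useless in a particular domain. The best power of $\log N$ remains open, as do moving objects and discounted rewards.

## Appendix

### A. Proof of Theorem 1

We use the following lemma, proved in Appendix C.

**Lemma 2.** *Let the state of one object be drawn from $p$. A randomized closed-loop policy takes a bounded number of looks $a_1,a_2,\dots$ and then may name a state. Let $e(x)$ be the probability that it fails to name $x$ when the state is $x$. Put $\bar e=\sum_xp(x)e(x)$ and $\mathrm{sep}(x,y)=1-\prod_t(1-h_{xy}(a_t))$.*

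*(a) If $\max_xp(x)<1/2$, then $\sum_{x,y}p(x)p(y)\,\mathbb E\,\mathrm{sep}(x,y)+\bar e\ge2\gamma$.*

*(b) If $p(x)\ge1/2$ and $y\ne x$, then $\mathbb E\,\mathrm{sep}(x,y)+\bar e+e(y)\ge2\gamma$.*

**Step 1: the additive bound.** A depth-first traversal of a trip projects to a closed walk in $T$. Tree distances dominate true distances, so the trip costs at most twice the total cost of its nodes. A `FIND` is wrong only if the true state has been written off.

Define the *bill* of object $i$ as twice the cost of its detours, plus $W_i$ if it is quit, plus $W_i$ if $s_i$ is ever written off. The episode costs at most 1, plus twice the cost of the sweeps, plus the bills.

The *public record* consists of $T$, the plans $u$ and the sweeps of all $H$ rounds. It is generated independently of $s$. Given this record, the evolution of object $i$ depends only on $s_i$, its own sensor noise and its own rounding coins. Its expected bill in state $s$ is therefore a function $v_i(s_i)$. Let $v_0$ be 1 plus twice the expected cost of the sweeps.

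This proves the first claim. To prove (4), we may assume from now on that $s\sim b$. Given the public record so far, the local states are then independent, and each belief $p$ is the conditional law of $s_i$.

**Step 2: a benchmark.** Put $k=\lceil1/\varepsilon\rceil$ and suppose that $k\le N^2$. Take a policy of expected cost at most $2\,\mathrm{OPT}(\mu)$. Make it quit all open objects after $N^2$ looks. Since $\sum_iW_i\le N^2$, this at most doubles its cost. Call the result $\pi$.

The benchmark makes $k$ runs of $\pi$ from the starting pose. For each run, it independently draws $J$ and fictitious states outside $J$, as in the definition of looseness. It gives $\pi$ real observations of the objects in $J$ and simulated observations of the others. Since $s\sim b$, each run has the law of $\pi$ under $\mu$.

Call an object *attempted* if it belongs to one of the sets $J$. This event is independent of $s$ and has probability at least $1-(1-\varepsilon)^k\ge1/2$. The benchmark takes its answer from the first such run. Let $e_i(x)$ be the probability, given $s_i=x$, that $i$ is attempted and is not correctly found in that run.

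Let $R^*$ be the subtree of $T$ spanned by the benchmark's poses and looks, where the $j$th use of a look is assigned to its $j$th leaf. There are enough leaves because $kN^2\le N^4$. Define
$$B=1+\mathbb E\Big[\sum_{v\in R^*}c_v\ \Big|\ T\Big]+\sum_iW_i\sum_xb_i(x)e_i(x).$$
The runs are independent of $T$. Hence $\mathbb E B=O(k\log N)\,\mathrm{OPT}(\mu)$, and $B=O(k)\,\mathrm{OPT}(\mu)$ with a single pose.

**Step 3: splitting the benchmark.** We show that in every round, for every public record,
$$\min_uG(u)=O(\log N)\,B.\tag{5}$$

Condition on the public record before the round. Run the benchmark on the same state $s$ as the planner, with fresh randomness. Put
$$\alpha_v=\Pr(v\in R^*),\qquad \alpha_v(\sigma_i)=\Pr(v\in R^*\mid\sigma_i),\qquad K=D+2.$$
Nodes with $\alpha_v=0$ receive value 0 and can be ignored. Say that object $i$ *boosts* $v$ if $\alpha_v(\sigma_i)>K\alpha_v$. No object boosts the root.

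Set $u_v=\min(1,K\alpha_v)$. For an open object $i$, define $z$ on the copies as follows. If $i$ boosts $v$ or an ancestor of $v$, let $w$ be the highest such node. Give the value $\alpha_v(\sigma_i)$ to the copy of $v$ in the extra branch that starts at the copy of $w$. Give all other copies the value 0. This is a plan, because the parent of $w$ is not boosted. Finally, set
$$q=\sum_xp(x)e_i(x),\qquad q_y=e_i(y).$$

*Feasibility.* Send each node of $R^*$ to its designated copy if it has one, and to itself otherwise. The image is a subtree of $T^+$ with the same coverage as $R^*$. Given $\sigma_i$, its node probabilities are at most $z$. Concavity, monotonicity and (1) give
$$\mathrm{flow}(z,h)\ge\mathbb E[\mathrm{cover}(R^*,h)\mid\sigma_i].$$

Now condition also on $i$ being attempted. The other objects are independent of $s_i$, so the benchmark is a randomized policy for a single object with prior $p$. Moreover, $\mathrm{cover}(R^*,h_{xy})=\mathrm{sep}(x,y)$. Apply Lemma 2 and multiply by the probability of an attempt, which is at least $1/2$. This gives the first two constraints.

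For the third, the event that $s_i=x$ and $i$ is attempted has probability at least $1/4$. On this event, the benchmark either fails on $i$ or visits $F_i(x)$. Hence $\mathrm{flow}(z,h_x)+q\ge1/4$.

*Cost.* The sweep costs at most $KB$. Since $\mathbb E\,p=b_i$, the penalty terms have total expectation at most $2B$.

For the detours, let $X$ be a sum of independent indicators and $E$ an event of positive probability. Jensen's inequality gives
$$\mathbb E[X\mid E]\le\ln\frac{\mathbb E\exp(X)}{\Pr(E)}\le\ln\frac1{\Pr(E)}+2\,\mathbb EX.\tag{6}$$

Let $Y_w$ count the objects that boost $w$. By the definition of boosting,
$$\mathbb E[Y_w\mid w\in R^*]=\frac1{\alpha_w}\sum_i\mathbb E\big[\alpha_w(\sigma_i)\mathbf 1\{i\text{ boosts }w\}\big]\ge K\,\mathbb EY_w.$$
Together with (6), this gives $\mathbb EY_w\le\ln(1/\alpha_w)/D$.

Let $X_v$ count the objects that boost $v$ or an ancestor of $v$. At most $D$ nodes $w$ are involved, and each has $\alpha_w\ge\alpha_v$. Thus $\mathbb EX_v\le\ln(1/\alpha_v)$. A second use of (6) gives
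$$\mathbb E[X_v\mid v\in R^*]\le3\ln(1/\alpha_v).$$

The expected total value that all objects place on copies of $v$ is at most $\alpha_v\,\mathbb E[X_v\mid v\in R^*]$. Since $\alpha\ln(1/\alpha)\le\alpha\ln C+1/C$, the expected detour cost is at most
$$3\sum_vc_v\alpha_v\ln(1/\alpha_v)\le3B\ln C+3.$$
This proves (5).

If $k>N^2$, put $B=k$ instead. The empty sweep has $G\le N^2\le B$, and $B\le k\,\mathrm{OPT}(\mu)$. So (5) and the bounds on $B$ hold in this case too.

**Step 4: progress.** For an open object and a state $x$ with $p(x)>0$, define
$$U_x=\sum_{y\ne x,\ y\text{ live}}\sqrt{\frac{p(y)}{\delta\,p(x)}},\qquad \Phi=1+\mathrm{Ent}(p)+\sum_xp(x)\ln(1+U_x),$$
where Ent is Shannon entropy. Put $\Phi=0$ for a closed object. Since $1+U_x\le2\ell/\sqrt{\delta p(x)}$, we have
$$0\le\Phi\le\Lambda:=1+\tfrac32\ln\ell+\ln(2\ell/\sqrt\delta)=O(\log N).$$

We claim that each round lowers the expected potential of an open object by at least $\gamma/24$. This is clear if the object is quit, so assume $q<\gamma/3$.

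Given its trips, let $P_x$ be the law of its observations in state $x$, and put $d(x,y)=1-\langle\sqrt{P_x},\sqrt{P_y}\rangle$. The trips are independent, so Lemma 1 gives
$$\mathbb E\,d(x,y)\ge1-\exp(-\mathrm{flow}(z,h_{xy}))\ge\tfrac12\mathrm{flow}(z,h_{xy}).$$

Let $\bar P=\sum_xp(x)P_x$. Given the trips, the expected drop in entropy is
$$\sum_xp(x)\,\mathrm{KL}(P_x\|\bar P)\ \ge\ -2\ln\Big\langle\sum_xp(x)\sqrt{P_x},\sqrt{\bar P}\Big\rangle\ \ge\ \sum_{x,y}p(x)p(y)\,d(x,y).$$
The first inequality is Jensen's. The second uses Cauchy–Schwarz and $-\ln t\ge1-t$.

In state $x$, the update multiplies the $y$ term of $U_x$ by $1-d(x,y)$ in expectation. Write-offs only remove terms. The expected new value of the last part of $\Phi$ is $\sum_xp(x)\,\mathbb E[\ln(1+U'_x)\mid s_i=x]$. By concavity, none of its summands increases. Thus no part of $\Phi$ increases in expectation, and it remains to find one that falls.

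- *No leader.* The entropy falls by at least $\frac12(\gamma-q)\ge\gamma/3$.
- *Leader $x$ with rivals.* Each rival is written off or has flow at least $\gamma/3$. So $\mathbb E[U'_x\mid s_i=x]\le(1-\gamma/6)U_x$. Live states have probability above $\delta$, so $U_x\ge1$. The $x$ summand falls by at least $p(x)\cdot\frac\gamma6\cdot\frac{U_x}{1+U_x}\ge\gamma/24$.
- *Leader without rivals.* By Lemma 1, the object closes with probability at least $\frac12\mathrm{flow}(z,h_x)\ge\gamma/3$, which removes the constant term.

This proves the claim. From any local state, the expected number of further rounds is at most $24\Lambda/\gamma$. By Markov's inequality, the object closes within $\lceil48\Lambda/\gamma\rceil$ rounds with probability at least $1/2$. Take
$$H=\lceil48\Lambda/\gamma\rceil\cdot\lceil2\log_2N\rceil.$$
An object remains open after $H$ rounds with probability at most $N^{-2}$. The final quits therefore cost at most 1 in expectation.

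**Step 5: computing the sweep.** A simulated local state is sampled by solving at most $H$ programs of the form (2). Replacing the expectation in (3) by a sample average gives one linear program of polynomial size.

Solve it and round $u$ up to multiples of $1/C$. The result is still a plan. Its sweep cost rises by at most 1, and no $V_i$ rises.

There are at most $(C+1)^{|T|}$ plans on this grid, and $\sum_iV_i\in[0,N^2]$. By Hoeffding's inequality, $O(N^4|T|\log C)$ samples estimate $G$ within 1 on the whole grid, except with probability $1/(2C)$. On this good event, comparison with the rounded true minimizer gives $G(u)\le\min G+4$. Always $G\le2C$, so $\mathbb E\,G(u)\le\min G+5$.

To make the programs rational, round each $h_{xy}(a)$ up by a factor of at most 2, capped at 1. Step 3 is unaffected. True coverage is at least half of rounded coverage, so Step 4 holds with $H$ doubled.

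**Step 6: total cost.** In one round, the trips cost at most $2(D+2)G(u)$ in expectation. Quits and write-offs chosen from (2) add at most $(3/\gamma)G(u)$ to the expected bills. Each state is written off at most once, so automatic write-offs add at most $n\ell N\delta\le1$ over the whole episode.

By (5), the left side of (4) is $O(HD\log N)\,\mathbb EB$. This is $O(\varepsilon^{-1}\log^5N)\,\mathrm{OPT}(\mu)$. With a single pose, $D=1$ and there is no embedding loss, which leaves $O(\varepsilon^{-1}\log^3N)\,\mathrm{OPT}(\mu)$. ∎

### B. Proof of Theorem 2

We use Theorem 1 of [Manurangsi, 2026]. Under the Almost-Exponential Time Hypothesis, no polynomial-time algorithm, given an $m$-vertex graph and an integer $k\le m$, distinguishes these cases:

- The graph contains a $k$-clique.
- Every set of $k$ vertices has edge density at most $\rho=2^{-(\log_2m)^{1-\eta/2}}$.

The reduction is deterministic, so the randomized hypothesis excludes randomized algorithms.

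Put $N=m^2$ and $r=r(N)$. For large $m$ we have $\rho\le1/(200r^4)$. If $k<8r$, a graph of the second kind has no edges and the problem is trivial. Assume $k\ge8r$, and put $\lambda=4r/k\le1/2$ and $W=kr\le N$.

**Construction.** Draw a uniform sign $\xi$. Given $\xi$, the objects are independent.

- One target object has penalty $W$. Its state is a sign, equal to $\xi$ with probability $1-\varepsilon/2$.
- Each edge is an object with penalty 0. Its state is a pair of signs, one per endpoint. The first is uniform, and independently their product equals $\xi$ with probability $(1+\lambda)/2$.

Each vertex is a look of cost 1. It reveals its own sign on every incident edge and nothing else. All `FIND` actions are available at the single pose.

Every marginal is uniform. Given $\xi$, each object's law is a mixture with weight $\varepsilon$ on the uniform law. The prior is therefore $\varepsilon$-loose with respect to its marginals.

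**Clique case.** Look at the $k$ clique vertices and name the majority of the $\binom k2$ edge products. By Hoeffding's inequality, this differs from $\xi$ with probability at most $\exp(-\binom k2\lambda^2/2)\le\exp(-2r^2)\le\varepsilon$. Hence
$$\mathrm{OPT}\le1+k+\tfrac32\varepsilon W\le3k.$$
A planner with ratio $r/12$ has expected cost at most $W/4$. Its cost reaches $W$ with probability at most $1/4$.

**Sparse case.** By averaging over $k$-subsets, any set of at most $W$ vertices spans at most $\rho W^2/2$ edges. The first revealed sign of an edge is uniform under both values of $\xi$. The second contributes divergence $\lambda\ln\frac{1+\lambda}{1-\lambda}\le3\lambda^2$.

Stop any policy before its $(W+1)$st look. By the chain rule, its two transcript laws have KL divergence at most
$$\tfrac32\rho W^2\lambda^2=24\rho r^4\le0.12.$$
By Pinsker's inequality, their total variation distance is below $1/4$. The transcript laws given the two target states are mixtures of these laws, so the same bound holds for them. The stopped policy names the target correctly with probability at most $5/8$. The original policy's cost therefore reaches $W$ with probability at least $3/8$.

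A constant number of simulations of the planner, each cut off at cost $W$, distinguishes the two cases. This contradicts the hypothesis. ∎

### C. Supplemental Proofs

**Proof of Lemma 1.** Let $f$ be a maximum flow, with value $F>0$. Mark each kept node $v$ independently with probability $h(v)$. Some node is marked with probability $\mathbb E\,\mathrm{cover}(R,h)$. Let
$$X=\sum_{v\text{ marked}}\frac{f_v}{h(v)z_v},\qquad\text{so that}\quad \mathbb EX=F.$$
In $\mathbb EX^2$, the diagonal term of $v$ is at most $f_v$. Distinct nodes $v,v'$ with lowest common ancestor $w$ contribute $f_vf_{v'}/z_w$. For fixed $v$ and $w$, these terms sum to at most $f_v$, and there are at most $D+1$ choices of $w$. So $\mathbb EX^2\le(D+2)F$ and $\Pr(X>0)\ge F^2/\mathbb EX^2\ge F/(D+2)$. ∎

**Proof of Lemma 2.** We first compare two observation models. Suppose the response to the $t$th look has law $P_t$ under $P$ and law $Q_t$ under $Q$, both determined by $a_1,\dots,a_t$. Put
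$$\beta_t=\langle\sqrt{P_t},\sqrt{Q_t}\rangle,\qquad \rho_t=\prod_{j\le t}\beta_j,$$
and let $\rho$ be the final value. We claim that every event $E$ of the transcript satisfies
$$P(E)\ge\tfrac14\big(Q(E)-13\,\mathbb E_Q[1-\rho]\big).\tag{7}$$

Let $M_t=\prod_{j\le t}\sqrt{P_j(o_j)/Q_j(o_j)}$, with final value $M$. Write $\mathbb E_t$ for expectation under $Q$ given the past and $a_t$. Then $\mathbb E_tM_t=\beta_tM_{t-1}$ and $\mathbb E_tM_t^2\le M_{t-1}^2$, so
$$\mathbb E_t(1-M_t)^2\le(1-M_{t-1})^2+2(1-\beta_t)M_{t-1}.$$

The function $\chi(w)=\max(0,1-4(1-w)^2)$ takes values in $[0,1]$ and vanishes outside $(1/2,3/2)$. It follows that $\mathbb E_t\chi(M_t)\ge\chi(M_{t-1})-12(1-\beta_t)$. Hence
$$\mathbb E_t[\rho_t\chi(M_t)]\ge\rho_{t-1}\chi(M_{t-1})-13(\rho_{t-1}-\rho_t).$$
Summing over $t$ gives $Q(M\le1/2)\le13\,\mathbb E_Q[1-\rho]$. Since $P(E)\ge\mathbb E_Q[M^2\mathbf 1_E]$, this proves (7).

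*Part (b).* Let $Q$ and $P$ be the laws in states $x$ and $y$. Let $E$ be the event of naming $x$. Then (7) gives
$$4e(y)+e(x)+13\,\mathbb E[\mathrm{sep}(x,y)\mid x]\ge1.$$
Since $p(x)\ge1/2$, we have $e(x)\le2\bar e$ and $\mathbb E[\mathrm{sep}(x,y)\mid x]\le2\,\mathbb E\,\mathrm{sep}(x,y)$. The sum in (b) is thus at least $1/26$.

*Part (a).* We construct a model $Q$ that does not depend on the state. For a sequence of looks, let $\psi_t^x=\sqrt{O(\cdot\mid x,a_t)}$ and $\rho_0(x)=1$. Define recursively
$$m_t=\sum_xp(x)\rho_{t-1}(x)\psi_t^x,\qquad \sqrt{Q_t}=\frac{m_t}{\|m_t\|},\qquad \rho_t(x)=\rho_{t-1}(x)\langle\psi_t^x,\sqrt{Q_t}\rangle.$$
Put $\bar\rho_t=\sum_xp(x)\rho_t(x)$. Then $\bar\rho_t=\|m_t\|$, which is positive by induction. Expanding the norm gives
$$\bar\rho_{t-1}^{\,2}-\bar\rho_t^{\,2}=\sum_{x,y}p(x)p(y)\rho_{t-1}(x)\rho_{t-1}(y)\,h_{xy}(a_t).$$
Also,
$$\langle\psi_t^x,\sqrt{Q_t}\rangle\langle\psi_t^y,\sqrt{Q_t}\rangle\le\Big\|\frac{\psi_t^x+\psi_t^y}2\Big\|^2=1-\frac{h_{xy}(a_t)}2.$$

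Write $g=\sum_{x,y}p(x)p(y)\,\mathrm{sep}(x,y)$. Telescoping shows that on every sequence of looks, the final value $\bar\rho$ satisfies
$$1-\bar\rho\le1-\bar\rho^{\,2}\le2\sum_{x,y}p(x)p(y)\Big(1-\prod_t\big(1-\tfrac12h_{xy}(a_t)\big)\Big)\le2g.$$

Stop the policy, without an answer, just before any look that would raise $g$ above $1/104$. For each $x$, apply (7) to the law of the stopped policy in state $x$ and the event of not naming $x$. Average over $x\sim p$. Under $Q$ the answer does not depend on $x$, and $\max p<1/2$. The stopped policy therefore fails with probability at least
$$\tfrac14\big(\tfrac12-\tfrac{26}{104}\big)=\tfrac1{16}.$$
By Markov's inequality, this probability is at most $\bar e+104\,\mathbb Eg$, where $g$ is evaluated on the original policy. Hence $\mathbb Eg+\bar e\ge1/1664\ge2\gamma$. ∎
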